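# Large Steps Make Overfitting Unstable: Alternating Preconditioned Gradient Descent for Gaussian Matrix Sensing at Any Estimated Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an $n_1\times n_2$ matrix of rank $r_\star$ from $m$ noiseless Gaussian measurements by fitting a product $LR^\top$ with $r\ge r_\star$ columns. For large $r$, the loss has a continuum of wrong global minima. We prove that, under preconditioning, a large constant step size makes them unstable. For alternating preconditioned gradient descent (APGD) with damping $\alpha$ and a fixed step size in $(15/8,2)$, $O((n_1+n_2)r_\star)$ measurements suffice for the following to hold with high probability at every $r$. From almost every initialization, of any scale, a run that converges to zero loss has error proportional to $\sqrt\alpha$ times the norm of its factors, up to a polynomial in the ranks. Such runs fill a nonempty open set. For simultaneous updates the same error bound holds at every step size above $1/2$, and this constant is sharp. There, when $r_\star\ll n_1+n_2$, it suffices to have $1+\epsilon$ measurements per degree of freedom of the target. No bound depends on the condition number. The results determine where the methods can converge; they do not assert convergence from an arbitrary start.

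## 1 Introduction

Matrix sensing asks for a matrix $X_\star\in\mathbb R^{n_1\times n_2}$ of rank $r_\star\geq1$, given $y=\mathcal A(X_\star)=(\langle A_i,X_\star\rangle)_{i=1}^m$. Since $r_\star$ is unknown, one chooses an estimated rank $r_\star\le r\le\min\{n_1,n_2\}$ and minimizes

$$f(L,R)=\tfrac12\|\mathcal A(LR^\top)-y\|_2^2,\qquad L\in\mathbb R^{n_1\times r},\ R\in\mathbb R^{n_2\times r}.\tag{1}$$

Our starting point is the paper *Efficient Over-parameterized Matrix Sensing via Alternating Preconditioned Gradient Descent*, cited below as [APGD]. It advocates a small constant damping, an initialization that is not tiny, and step sizes up to nearly 2. Three issues remain.

- **Sample size.** Its rank-$2r$ restricted isometry property (RIP) needs $m\gtrsim(n_1+n_2)r$. A generous estimate of the rank must therefore be paid for in measurements.
- **Overfitting.** This is a real obstacle. When $r\max\{n_1,n_2\}\ge m$, one can fix one factor generically and solve for the other to get $f=0$.
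- **Initialization.** The usual remedy is a very small initialization, which [APGD] set out to avoid.

We therefore ask: **Can the unmodified algorithm tell the target from the other global minima, with a sample size set by $r_\star$ and without help from the initialization?**

### 1.1 Our contribution

It can, through its step size. We analyze APGD together with its simultaneous counterpart SPGD, the asymmetric form of ScaledGD($\lambda$) (Xu et al., 2023).

---

**Algorithm 1** Preconditioned gradient descent for (1)

**Input:** step size $\eta>0$, damping $\alpha>0$, arbitrary $(L_0,R_0)$. For $t=0,1,\dots$:

1. $L_{t+1}=L_t-\eta\nabla_Lf(L_t,R_t)(R_t^\top R_t+\alpha I)^{-1}$.
2. Set $\tilde L=L_{t+1}$ for APGD, or $\tilde L=L_t$ for SPGD.
3. $R_{t+1}=R_t-\eta\nabla_Rf(\tilde L,R_t)(\tilde L^\top\tilde L+\alpha I)^{-1}$.

---

**Theorem 1.** *(Informal) Take a Gaussian design with $m\gtrsim(n_1+n_2)r_\star$. Fix $\eta\in(15/8,2)$ for APGD or $\eta\in(1/2,1)$ for SPGD. With high probability, for every $r$ and almost every initialization, any zero-loss limit $(L,R)$ has error at most $\mathrm{poly}(r)\sqrt\alpha\max\{\|L\|,\|R\|\}$. A nonempty open set of initializations has such a limit.*

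- First, we show that the step size bounds the numerical rank of every stable global minimum. If $r\gtrsim m/(n_1+n_2)$, the bound covers every stable fixed point, so almost every convergent run is accurate.
- Second, we identify the exact threshold $1/2$ for SPGD. Below it, arbitrarily wrong solutions can attract open sets. Just above it, the sample size can approach the number of degrees of freedom of $X_\star$.
- Third, we give an instability test for APGD, whose Jacobian is not self-adjoint, and verify it uniformly over all candidate solutions.

Table 1: Guarantees for Gaussian measurements, with $N=n_1+n_2$ and condition number $\kappa$.

| Work | Estimated rank | Initialization | Sample size | Conclusion |
|---|---|---|---|---|
| Li & Huang (2026) | exact | spectral | $Nr_\star\kappa^2$ | linear convergence |
| Xu et al. (2023), PSD targets | any | small | $Nr_\star^2\,\mathrm{poly}(\kappa)$ | linear convergence to a set accuracy |
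| [APGD], as stated | any | random | $Nr$ | linear convergence |
| This paper, APGD | any | almost any | $Nr_\star$ | zero-loss limits are accurate |
| This paper, SPGD, $r_\star\ll N$ | any | almost any | $(1+\epsilon)Nr_\star$ | zero-loss limits are accurate |

## 2 Related work

**Preconditioning.** Tong et al. (2021) proved local rates free of $\kappa$ at the exact rank, and Li & Huang (2026) made the sample size linear in $r_\star$. Zhang et al. (2021) introduced damping for overestimated ranks. In these works and in [APGD], the step size governs speed and plays no part in identifying the target.

**Initialization.** Sample sizes independent of $r$ were obtained from small initialization by Li et al. (2018), Stöger & Soltanolkotabi (2021) and Xu et al. (2023). From a large initialization, plain gradient descent can overfit, and injected label noise helps to correct this (arXiv:2612.13581). We use no injected noise and no regularizer.

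**Stability and flatness.** Selection of minima by linear stability was studied by Wu et al. (2018), for diagonal networks by Nacson et al. (2022), and for univariate ReLU networks by Qiao et al. (2024). Cohen et al. (2022) stressed the role of the preconditioned Hessian. Wang et al. (2022) showed that large steps balance matrix factors.

The closest result is that of Ding et al. (2024): the global minima of (1) with the *smallest scaled Hessian trace* recover $X_\star$. That is an additional optimization over the solution set. We treat *every* minimum that is stable for the algorithm actually being run.

## 3 Main results

### 3.1 Preliminaries

**Notations.** Put $N=n_1+n_2$. The rank-$k$ matrices form a manifold of dimension $d_k=k(N-k)\ge kN/2$, and $d_\star=d_{r_\star}$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $P_U$ for orthogonal projection onto $U$. One iteration of Algorithm 1 is a map $\Phi$, whose fixed points are the critical points of $f$.

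**Definition 3.1.** *A fixed point is* stable *if the Jacobian $D\Phi$ has spectral radius at most 1 there. A zero of $f$ is* attracting *if each of its neighborhoods $\mathcal O$ contains a smaller neighborhood from which all runs converge to zeros of $f$ in $\mathcal O$.*

**Assumption 1.** *The matrix $X_\star$ is fixed, the entries of the $A_i$ are independent $\mathcal N(0,1/m)$, and $d_\star\le m\le n_1n_2$.*

The following is the Chevet–Gordon inequality (Gordon, 1985), combined with Gaussian concentration.

**Lemma 1.** *Let $\mathcal K$ lie in the Frobenius ball of radius $\varrho$ about zero. Let $w=\mathbb E\sup_{Y\in\mathcal K}\langle Z,Y\rangle$ for a standard Gaussian matrix $Z$. Then, with probability at least $1-e^{-mu^2/2}$,*
$$\sup_{Y\in\mathcal K}\|\mathcal AY\|_2\le(1+u)\varrho+w/\sqrt m.$$

Unit matrices of rank at most $l$ have $w\le\sqrt{2lN}$. Hence, with probability at least $1-e^{-m}$,

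$$\|\mathcal AY\|_2\le8\|Y\|_F\quad\text{whenever }\operatorname{rank}Y\le12m/N.\tag{2}$$

### 3.2 Main theorems

Define
$$\eta_c=\begin{cases}1/2&\text{for SPGD},\\ 1+1/\sqrt2&\text{for APGD with }n_1=n_2,\\ 15/8&\text{for APGD with }n_1\ne n_2.\end{cases}$$

**Theorem 2 (Overfitting is unstable).** *Fix $\eta>\eta_c$. There are $C,c>0$, depending only on $\eta$, with the following property. Suppose that Assumption 1 holds and $N\ge C$. For APGD, suppose also that $m\ge CN$. Then, with probability at least $1-5e^{-m}$, the following hold for all estimated ranks $r$ and all $\alpha>0$.*

*(a) At every zero of $f$, either $D\Phi$ has a real eigenvalue of modulus at least $1+c$, or*
$$\|LR^\top-X_\star\|_F\le(2r_\star)^C\,r\,\sqrt\alpha\,\max\{\|L\|,\|R\|\}.\tag{3}$$

*(b) If $r\ge4m/N+2$, every stable fixed point satisfies (3), whatever its loss.*

*(c) For Lebesgue-almost every $(L_0,R_0)$, the limit of the run, if it exists, is stable. Moreover, every run with $\sum_t\sqrt{f(L_t,R_t)}<\infty$ converges to a zero of $f$.*

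**Theorem 3 (The target remains attracting).** *Under Assumption 1, fix $\epsilon>0$ and suppose that*
$$(1+\epsilon)\,\eta\Big(\sqrt{1+d_\star/m}+r_\star/\sqrt m\Big)^2\le1\quad\text{for SPGD},$$
$$(1+\epsilon)\,\eta\Big(1+\sqrt{r_\star\max\{n_1,n_2\}/m}\Big)^2\le2\quad\text{for APGD}.$$
*Then, with probability at least $1-C_\epsilon e^{-c_\epsilon m}$, every $r_\star$-column factorization of $X_\star$, padded with zero columns, is attracting for all $r$ and $\alpha$.*

**Theorem 4 (Smaller steps can overfit).** *Under Assumption 1, let $n_1=n_2=n\to\infty$ with $m/n\to\mu\in(0,\infty)$. Fix an integer $k>\mu/2$ and a step size*
$$\eta<\frac{\mu}{\mu+2k}\quad\text{for SPGD},\qquad \eta<\frac{2}{(1+\sqrt{k/\mu})^2}\quad\text{for APGD}.$$
*With probability tending to 1, for all $r\ge k$, all $\alpha>0$ and all sufficiently large $\Gamma$, there is an attracting zero of $f$ with $\|LR^\top\|_F\ge\Gamma/2$ and $\max\{\|L\|,\|R\|\}\le2\sqrt\Gamma$.*

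**Remark 3.1 (Sample size).** Theorems 2 and 3 apply together when $m\ge C_\eta Nr_\star$, for any $\eta\in(\eta_c,2)$ with APGD and any $\eta\in(1/2,1)$ with SPGD. For SPGD and $r_\star/N\to0$, the common range is asymptotically
$$\frac12<\eta<\frac{m}{m+d_\star}.$$
It is nonempty as soon as $m\ge(1+\epsilon)d_\star$. Fewer than $d_\star$ measurements do not determine $X_\star$, even if its rank is known.

**Remark 3.2 (Sharpness).** Letting $\Gamma\to\infty$ in Theorem 4 violates (3) on open sets of initializations, whatever the constant. For $k=\lfloor\mu/2\rfloor+1$ and large $\mu$, its two step-size limits approach $1/2$ and $12-8\sqrt2\approx0.686$. Thus the threshold for SPGD is exact. For APGD a gap remains.

**Remark 3.3 (Damping).** For bounded factors, (3) gives accuracy $\varepsilon$ with $\alpha$ proportional to $\varepsilon^2$, the scaling recommended in [APGD]. By parts (a) and (c), linear convergence of the *training loss* from a random start almost surely implies this accuracy. The rank-$2r$ RIP may fail completely.

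## 4 Proof sketch

This section states the lemmas. Complete proofs are in the appendix.

### 4.1 Why the step size bounds the rank

Preconditioning gives all columns with singular values well above $\sqrt\alpha$ nearly the same weight. At a rank-$k$ solution, the curvature is therefore governed by a Gaussian matrix of size $m\times d_k$, whose squared norm is about $(1+\sqrt{d_k/m})^2$. Wrong solutions require $d_k\ge m$, and there this value is at least 4. Stability of SPGD requires curvature at most $2/\eta$, which explains the threshold $1/2$.

Two things must be added. The solution depends on $\mathcal A$, so the estimate has to hold for all tangent spaces at once. For APGD, large curvature in one block does not imply instability, since the next half-step can undo the overshoot.

### 4.2 Stability analysis

At a fixed point, put $X=LR^\top$ and $G=\mathcal A^*(\mathcal AX-y)$. For a direction $(\dot L,\dot R)$, put $Y_1=\dot LR^\top$ and $Y_2=L\dot R^\top$. The Hessian and the preconditioner are the quadratic forms
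$$H=\|\mathcal A(Y_1+Y_2)\|_2^2+2\langle G,\dot L\dot R^\top\rangle,$$
$$\mathcal P=\|Y_1\|_F^2+\|Y_2\|_F^2+\alpha(\|\dot L\|_F^2+\|\dot R\|_F^2).$$
Write $H_{ij}$ for the blocks of $H$, and $\mathcal P=\operatorname{diag}(\mathcal P_1,\mathcal P_2)$.

**Lemma 2.** *For SPGD, $D\Phi=I-\eta\mathcal P^{-1}H$. For APGD, if $s>1$ and*
$$Q(s)=\frac{s^2-1}{\eta}\mathcal P+\begin{pmatrix}H_{11}&sH_{12}\\ sH_{21}&H_{22}\end{pmatrix}$$
*is not positive definite, then $D\Phi$ has a real eigenvalue at least $s^2$. For both methods, stability implies $H\succeq0$.*

A single test direction thus certifies instability. For subspaces $U\subset\mathbb R^{n_1}$ and $V\subset\mathbb R^{n_2}$, call $(Y_1,Y_2)$ a *$(U,V)$-pair* if
$$Y_1=Y_1P_V,\qquad Y_2=P_UY_2,\qquad \|Y_1\|_F^2+\|Y_2\|_F^2=1.$$
For such a pair, define
$$\mathcal W=\begin{cases}\frac2\eta-\|\mathcal A(Y_1+Y_2)\|_2^2&\text{for SPGD},\\[2pt] \frac{s^2-1}\eta+\|\mathcal AY_1\|_2^2+\|\mathcal AY_2\|_2^2+2s\langle\mathcal AY_1,\mathcal AY_2\rangle&\text{for APGD}.\end{cases}$$
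Here $s=(1+\sqrt2)/2$ if $n_1=n_2$, and $s=27/25$ otherwise.

**Lemma 3.** *Under the hypotheses of Theorem 2, there are $\epsilon,\delta\in(0,1/4)$, depending only on $\eta$, such that the following holds. Let $k$ be the least integer with $d_k>(1-\epsilon)m$. With probability at least $1-2e^{-m}$, all $k$-dimensional $U,V$ admit a $(U,V)$-pair with $\mathcal W\le-\delta$.*

**Remark 4.1.** For APGD, the test direction starts in the $k^2$-dimensional space that both half-steps update. It then spreads along a binary tree that records which factor is used at each stage.

Lemma 3 excludes numerical rank $k$ or more. Below that rank, the measurements identify the target.

**Lemma 4.** *Under Assumption 1, let $d_l\le(1-\epsilon)m$ and $N\ge4/\epsilon$. With probability at least $1-2e^{-m}$, every $X$ of rank at most $l$ satisfies*
$$\|X-X_\star\|_F\le(2r_\star)^{C_\epsilon}\|\mathcal A(X-X_\star)\|_2.$$

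This is a quantitative version, uniform in $\kappa$, of the dimension count of Eldar et al. (2012).

## 5 Conclusion

Under preconditioning, the step size acts as a rank constraint. For Gaussian measurements, a large constant step makes all inaccurate global minima unstable, in the sense of (3), and keeps the target attracting. The required sample size depends on $r_\star$ rather than $r$.

We have not proved that a large-step run converges from an arbitrary start; it may oscillate or diverge. Finding a damping schedule that forces convergence is the main remaining problem. The exact threshold for APGD is also open.

## A Proof of Lemma 2

At a fixed point, derivatives of the preconditioner multiply a zero gradient. This gives the formula for SPGD, and stability then implies $H\succeq0$.

For APGD, $D\Phi$ sends $(x_1,x_2)$ to
$$x_1'=x_1-\eta\mathcal P_1^{-1}(H_{11}x_1+H_{12}x_2),\qquad x_2'=x_2-\eta\mathcal P_2^{-1}(H_{21}x_1'+H_{22}x_2).$$
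We use the rescaling from Young's (1954) theory of over-relaxation. If $Q(s')(x_1,x_2)=0$, substitution shows that $(x_1,s'x_2)$ is an eigenvector with eigenvalue $s'^2$.

The symmetric matrix $Q(s')$ is positive definite for large $s'$. If $Q(s)$ is not, then $Q(s')$ is singular for some $s'\ge s$, which gives the eigenvalue. In particular, stability forces $Q(s)\succ0$ for all $s>1$. Letting $s\downarrow1$ gives $H\succeq0$. ∎

## B Proof of Lemma 3

### B.1 A tree inside a Gaussian matrix

The next lemma is a branching form of Gaussian bidiagonalization (Silverstein, 1985). Words use the letters 1 and 2, and $\emptyset$ is the empty word.

**Lemma 5.** *Given $D\in\mathbb N$ and $\zeta,M>0$, there are integers $q,m_0$ with the following property. Let $m\ge m_0$, and let $S_0,S_1,S_2$ be fixed, mutually orthogonal spaces of matrices with $\dim S_0=q$ and $\dim S_i=\gamma_im\ge m_0$ for $i=1,2$. With probability at least $1-e^{-Mm}$, there are orthonormal vectors $e_w$ and orthonormal matrices $F_w$, indexed by words of length at most $D$, such that $F_\emptyset\in S_0$, $F_{wi}\in S_i$ and*
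$$\|\mathcal AF_\emptyset-e_\emptyset\|_2\le\zeta,\qquad\|\mathcal AF_{wi}-\sqrt{\gamma_i}\,e_w-e_{wi}\|_2\le\zeta.\tag{4}$$

*Proof.* We make $q$ successive trials, using a new member of an orthonormal basis of $S_0$ as $F_\emptyset$ in each. Whenever $F_w$ has been chosen, we reveal $\mathcal AF_w$. We let $e_w$ be its normalized component orthogonal to all earlier $e$'s, including those of earlier trials.

Put $\mathcal A_i=\mathcal A|_{S_i}$. To choose $F_{wi}$, reveal $\mathcal A_i^*e_w$. Let $g$ be its component orthogonal to all earlier $F$'s, and set $F_{wi}=g/\|g\|_F$.

Just before this step, let $\mathcal E_i$ be the span of the vectors to which $\mathcal A_i^*$ has been applied, and $\mathcal F_i$ the span of the matrices chosen in $S_i$. All observations so far are adaptively chosen linear queries. Conditionally on them, the block of $\mathcal A_i$ from $S_i\ominus\mathcal F_i$ to $\mathcal E_i^\perp$ still has independent $\mathcal N(0,1/m)$ entries. Also $\mathcal A_i^*\mathcal E_i\subset\mathcal F_i$ by construction.

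Since $e_w\perp\mathcal E_i$, the matrix $g$ is Gaussian on $S_i\ominus\mathcal F_i$, and
$$\mathcal AF_{wi}=\|g\|_F\,e_w+h,$$
where $h$ is conditionally Gaussian on $(\mathcal E_i+\mathbb Re_w)^\perp$. Both have variance $1/m$ per coordinate.

At most $q2^{D+1}$ directions are ever used on either side. For $m_0$ large, Gaussian concentration therefore gives $|\|g\|_F-\sqrt{\gamma_i}|\le\zeta/2$ and $\|h-e_{wi}\|_2\le\zeta/2$, except with conditional probability $e^{-2c_0\zeta^2m}$, where $c_0>0$ is absolute. The same estimate holds at the root, because $\mathcal AF_\emptyset$ is a fresh Gaussian vector.

Thus each trial fails with conditional probability at most $e^{-c_0\zeta^2m}$. Take $q\ge M/(c_0\zeta^2)$ and keep a successful trial. ∎

### B.2 Test directions for fixed subspaces

Minimality of $k$ gives $d_k\le(1-\epsilon)m+N$ and $k\le2m/N+1$. Since $m\ge N-1$, we have $kN\le6m$.

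Fix $U,V$ of dimension $k$. The space $T=\{Y_1+Y_2:Y_1=Y_1P_V,\ Y_2=P_UY_2\}$ has dimension $d_k$, and splits orthogonally as
$$T=(U\otimes V)\oplus(U^\perp\otimes V)\oplus(U\otimes V^\perp).$$
We show that (4) yields a pair with $\mathcal W\le-2\delta$. The constants $D,\epsilon,\delta$ depend only on $\eta$, and any sufficiently small $\zeta$ works.

**SPGD.** Split $T=S_0\oplus S_1\oplus S_2$ with $\dim S_2=m_0$. For $N$ large, $\gamma_1\ge1-2\epsilon$. Let
$$Y=D^{-1/2}(F_1+F_{11}+\dots+F_{1^D}).$$
By (4),
$$\|\mathcal AY\|_2\ge\sqrt{1-1/D}\,(1+\sqrt{1-2\epsilon})-\sqrt D\,\zeta.$$
The right side can be made arbitrarily close to 2, while $2/\eta<4$. Take $Y_1=YP_V$ and $Y_2=Y-Y_1$.

**APGD.** Choose $S_0\subset U\otimes V$, and split the rest of $U\otimes V$ into two orthogonal parts whose dimensions differ by at most 1. Add $U^\perp\otimes V$ to one part to get $S_1$, and $U\otimes V^\perp$ to the other to get $S_2$.

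Since $k\ge m/(2N)$, the assumption $m\ge CN$ supplies the dimensions required by Lemma 5. It also gives $\gamma_1+\gamma_2\in[1-2\epsilon,1]$. In the square case, $|\gamma_1-\gamma_2|\le1/m$.

For parameters $a_1,a_2,b,\rho,\rho'$, define coefficients on nonempty words by
$$x_i=b\sqrt{\gamma_i},\qquad x_{wi}=\begin{cases}-\rho\sqrt{\gamma_i}\,x_w&\text{if $w$ ends in }i,\\ \rho'\sqrt{\gamma_i}\,x_w&\text{otherwise.}\end{cases}$$
Let $Z_i=a_iF_\emptyset+\sum_{|w|<D}x_{wi}F_{wi}$. After normalization, $(Z_1,-Z_2)$ is a $(U,V)$-pair.

We first evaluate the unnormalized form with $\zeta=0$, $D=\infty$ and $\gamma_1+\gamma_2=1$. Write $\mathcal AZ_i=\sum_wp_i(w)e_w$. Then $p_i(\emptyset)=a_i+b\gamma_i$. If $w$ ends in $i$ and $j$ is the other letter, then
$$p_i(w)=(1-\rho\gamma_i)x_w,\qquad p_j(w)=\rho'\gamma_jx_w.$$
With $\Sigma=\sum_{w\ne\emptyset}x_w^2$, the form equals
$$\frac{s^2-1}\eta(a_1^2+a_2^2+\Sigma)+\sum_w\Big[(p_1(w)-p_2(w))^2-2(s-1)p_1(w)p_2(w)\Big].\tag{5}$$

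*Arbitrary shape.* Take $s=27/25$, $\rho=\rho'=3/4$, $b=1/5$ and $a_i=1-\gamma_i/5$. Then $\Sigma=b^2/(1-\rho^2)=16/175$ and $a_1^2+a_2^2\le41/25$. The root contributes $-4/25$ to the last sum. Every other word contributes at most $x_w^2/16$, because $p_1(w)p_2(w)\ge0$. For $\eta\ge15/8$, expression (5) is therefore at most
$$\frac{832}{9375}\cdot\frac{303}{175}-\frac4{25}+\frac1{175}<-6\cdot10^{-4}.$$

*Square shape.* Here $\gamma_1=\gamma_2=1/2$. Take $s=(1+\sqrt2)/2$, $a_1=a_2=\rho'=1$, $\rho=\sqrt2-1$ and $b=2-\sqrt2$. Then
$$\Sigma=\frac{b^2}{1-(1+\rho^2)/2}=2\sqrt2-2.$$
The root contributes $(17-13\sqrt2)/2$, and every other word contributes $(11-8\sqrt2)x_w^2/4$. Thus (5) equals
$$\frac{2-1/\sqrt2}{\eta}-(5-3\sqrt2),$$
which is negative exactly when $\eta>1+1/\sqrt2$.

In both cases the sum of $x_w^2$ over words of a given length decays geometrically, uniformly in $(\gamma_1,\gamma_2)$. A uniform negative margin therefore survives truncation at some finite depth $D$. The truncated expression is continuous in $(\gamma_1,\gamma_2)$ and in the errors of (4). So the margin also survives for small $\epsilon$ and $\zeta$. Normalizing gives $\mathcal W\le-2\delta$.

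### B.3 All subspaces at once

Take operator-norm $\zeta$-nets of the orthonormal $k$-frames in $\mathbb R^{n_1}$ and $\mathbb R^{n_2}$. There are at most $(3/\zeta)^{kN}\le(3/\zeta)^{6m}$ pairs of net points. Lemma 5 with $M=6\log(3/\zeta)+1$ succeeds for all of them with probability at least $1-e^{-m}$.

For arbitrary $U,V$, take the test pair of the nearest net point and replace it by $(Y_1P_V,P_UY_2)$. Each component changes by a matrix of rank at most $k$ and norm at most $2\zeta$. On the event (2), the value of $\mathcal W$ after normalization changes by at most an absolute constant times $\zeta$. For $\zeta$ small, $\mathcal W\le-\delta$.

The constants are chosen in the order $(D,\epsilon,\delta)$, $\zeta$, $M$, $(q,m_0)$, $C$, so there is no circularity. ∎

## C Proof of Lemma 4

We cover the set of normalized errors $F=(X-X_\star)/\xi$, where $\xi=\|X-X_\star\|_F>0$.

Let $j$ be the number of singular values of $X_\star$ that are at least $2\xi$. Weyl's inequality gives $j\le l$. In the singular bases of $X_\star$, write
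$$X_\star/\xi=\operatorname{diag}(\Delta^{-1},\Theta).$$
Here $\Delta$ is a $j\times j$ diagonal matrix with $\|\Delta\|\le1/2$, and $\Theta$ has $r_\star-j$ nonzero diagonal entries, all below 2. The Schur complement of the leading block of $X/\xi$ is
$$S=\Theta+F_{22}-F_{21}(I+\Delta F_{11})^{-1}\Delta F_{12}.$$
It has rank at most $l-j$, and $\|S\|_F\le4\sqrt{r_\star}$.

Solving for $F_{22}$ expresses $F$ as a Lipschitz function, with an absolute constant, of three groups of parameters:

- the $r_\star$ entries of $\Delta$ and $\Theta$, all in $[0,2]$;
- the blocks $F_{11},F_{12},F_{21}$, which lie in a unit ball of dimension $d_j$;
- the matrix $S$.

The $h$-dimensional subspaces of $\mathbb R^p$ have an operator-norm $\tau$-net of size $(C/\tau)^{h(p-h)}$ (Szarek, 1982). Covering the row space of $S$, and then its coefficients, takes $(C\sqrt{r_\star}/\tau)^{d_l-d_j}$ points, because $(l-j)(N-l-j)=d_l-d_j$. Hence the normalized errors have a $\tau$-net, contained in their own set, of size at most
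$$(r_\star+1)(C\sqrt{r_\star}/\tau)^{d_l+r_\star}.$$

Since $r_\star\le2m/N\le\epsilon m/2$, the exponent is at most $(1-\epsilon/2)m$. For a fixed unit $F$, the chi-square lower tail gives
$$\Pr(\|\mathcal AF\|_2\le9\tau)\le(9\sqrt e\,\tau)^m.$$
With $\tau=(2r_\star)^{-C_\epsilon}$, the union bound over the net is at most $e^{-m}$.

A difference of normalized errors has rank at most $2(l+r_\star)\le8m/N$. By (2), every normalized error satisfies $\|\mathcal AF\|_2\ge9\tau-8\tau=\tau$. ∎

## D Proof of the main theorem

We prove Theorem 2 on the events of (2), Lemma 3, and Lemma 4 with $l=k-1$. None of them depends on $r$ or $\alpha$. At a fixed point, put $B=\max\{\|L\|,\|R\|\}$.

**Step 1: the numerical rank is below $k$.** Let $U$ be spanned by $k$ left singular vectors of $X$, and $V$ by $k$ right singular vectors. Suppose that all the corresponding singular values are at least $\sigma>0$. Take the pair from Lemma 3 and, with $X^+$ the pseudoinverse, set
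$$\dot L=Y_1X^+L,\qquad\dot R^\top=R^\top X^+Y_2.$$
Then $\dot LR^\top=Y_1$, $L\dot R^\top=Y_2$ and $\dot L\dot R^\top=Y_1X^+Y_2$. In this direction,
$$1\le\mathcal P\le1+\alpha B^2/\sigma^2,\qquad|\langle G,\dot L\dot R^\top\rangle|\le\|G\|/(2\sigma).$$
Consequently $\frac2\eta\mathcal P-H$ for SPGD, or $Q(s)$ for APGD, is at most
$$-\delta+4\alpha B^2/\sigma^2+2\|G\|/\sigma.\tag{6}$$
If $U$ and $V$ use disjoint sets of singular indices, then $P_VX^+P_U=0$, and the last term can be dropped.

If (6) is at most $-\delta/2$, Lemma 2 gives an eigenvalue at least $s^2$ for APGD, or at most $-1-\eta\delta/4$ for SPGD. Suppose that there is no such eigenvalue. Choose first the indices $1,\dots,k$ on both sides. Then choose $1,\dots,k$ for $V$ and $k+1,\dots,2k$ for $U$. These choices give
$$\sigma_k(X)\le C(\sqrt\alpha B+\|G\|),\qquad\sigma_{2k}(X)\le C\sqrt\alpha B.\tag{7}$$
Each inequality is trivial if the singular value in it is zero.

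**Step 2: $G$ is small.** In case (a), $G=0$. In case (b), $r\ge2k$ and $H\succeq0$.

There are $a,b\in\mathbb R^r$ with $a^\top b=1$ and $\|Ra\|_2\|Lb\|_2\le\sigma_r(X)$. If either factor has a kernel, let $a=b$ be a unit vector in it. Otherwise take $a=L^\top u_r/\sigma_r(X)$ and $b=R^\top v_r$, where $(u_r,v_r)$ is the $r$th singular pair of $X$.

Let $(u,v)$ be a top singular pair of $G$. Testing $H$ on $(\tau ua^\top,-\tau^{-1}vb^\top)$ and using (2) gives
$$2\|G\|\le64\big(\tau\|Ra\|_2+\tau^{-1}\|Lb\|_2\big)^2.$$
Taking the infimum over $\tau>0$ yields $\|G\|\le128\sigma_r(X)\le128\sigma_{2k}(X)$. In both cases, (7) now gives
$$\sigma_k(X)+\|G\|\le C\sqrt\alpha B.\tag{8}$$

**Step 3: recovery.** Let $E=X-X_\star$, let $X'$ be a best rank-$(k-1)$ approximation of $X$, and let $\Lambda$ be the constant of Lemma 4. We have $\|X-X'\|_*\le r\sigma_k(X)$. By (2), applied to rank-one terms, $\|\mathcal A(X-X')\|_2\le8r\sigma_k(X)$. Lemma 4 applied to $X'$ gives
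$$\|E\|_F\le\Lambda\|\mathcal AE\|_2+9\Lambda r\sigma_k(X).$$
Also $\|\mathcal AE\|_2^2=\langle G,E\rangle\le\sqrt{2r}\,\|G\|\|E\|_F$. Therefore
$$\|E\|_F\le\Lambda^2\sqrt{2r}\,\|G\|+18\Lambda r\sigma_k(X).$$
Together with (8), this proves (a) and (b).

**Step 4: unstable limits have measure zero.** We follow the approach of Lee et al. (2019) and Ahn et al. (2022).

First, preimages of null sets under $\Phi$ are null. This holds for any analytic map whose Jacobian determinant is not identically zero, and for compositions of such maps. Each half-step of APGD has determinant 1 where the factor held fixed is zero.

For SPGD, evaluate $D\Phi$ at $(\tau L_1,0)$, where $L_1$ consists of the first $r$ coordinate vectors. The upper-left block is $I$, the upper-right block does not depend on $\tau$, and the lower-left block is $O(\tau^{-2})$. As $\tau\to\infty$, the determinant tends to $\det(I-\eta W)$, where $W$ is the Wishart matrix of the form $\dot R\mapsto\|\mathcal A(L_1\dot R^\top)\|_2^2$. This limit does not depend on $\alpha$, and it is almost surely nonzero for every $r$.

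Now consider an unstable fixed point. Split the space into the generalized eigenspace for eigenvalues of modulus above 1 and its invariant complement. In suitable norms, $D\Phi$ expands the first by at least $\lambda$ and the second by at most $\lambda'$, where $1<\lambda'<\lambda$. On a small ball, the nonlinear part of $\Phi$ has an arbitrarily small Lipschitz constant.

Suppose two runs stay in this ball, and the first component of their difference exceeds the second. That inequality persists, and the first component grows geometrically, which is impossible. So the points whose runs stay in the ball lie on a Lipschitz graph of positive codimension, a null set.

Countably many such balls cover all unstable fixed points. A run converging to one of these points eventually enters one of the null sets. This proves the first claim of (c).

Finally, $\|R(R^\top R+\alpha I)^{-1}\|\le1/(2\sqrt\alpha)$, and likewise for $L$. The first half-step multiplies the residual norm by at most $1+\eta\|\mathcal A\|^2$. Each iteration therefore has length at most a fixed multiple of $\sqrt{f(L_t,R_t)}$, which proves the second claim. ∎

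## E Proofs of Theorems 3 and 4

Let $\beta(U,V)$ be the supremum, over $(U,V)$-pairs, of $\|\mathcal A(Y_1+Y_2)\|_2^2$ for SPGD, and of $\|\mathcal AY_1\|_2^2+\|\mathcal AY_2\|_2^2$ for APGD.

**Lemma 6.** *A zero of $f$ whose factors have column spaces $U,V$ is attracting if $\eta\beta(U,V)<2$.*

*Proof.* The hypothesis gives $\eta H\prec2\mathcal P$ for SPGD, and $\eta H_{ii}\prec2\mathcal P_i$ for APGD. By Taylor's theorem, for $\theta=(L,R)$ near the given zero,
$$f(\theta)-f(\Phi\theta)\ge c\|\Phi\theta-\theta\|^2,\qquad\|\nabla f(\theta)\|\le C\|\Phi\theta-\theta\|.$$
The Łojasiewicz inequality gives $\|\nabla f\|\ge cf^{1-\nu}$ nearby, for some $\nu\in(0,1)$. As in Absil et al. (2005), concavity of $x^\nu$ then yields
$$\|\Phi\theta-\theta\|\le C\big(f(\theta)^\nu-f(\Phi\theta)^\nu\big).$$
A run that starts close enough has total length at most $Cf(\theta_0)^\nu$. It stays nearby and converges to a critical point, where $f=0$ by the same inequality. ∎

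**Lemma 7.** *For fixed $k$-dimensional $U,V$, with probability at least $1-C_\epsilon e^{-c_\epsilon m}$,*
$$\beta(U,V)<(1+\epsilon)\cdot\begin{cases}2\big(\sqrt{1+d_k/m}+k/\sqrt m\big)^2&\text{for SPGD},\\ \big(1+\sqrt{k\max\{n_1,n_2\}/m}\big)^2&\text{for APGD}.\end{cases}$$

*Proof.* For APGD, apply Lemma 1 to unit balls of dimensions $kn_1$ and $kn_2$.

For SPGD, write $Y_1+Y_2=Y_c+Y_o$, where $Y_c$ is the component in $U\otimes V$. Then $\frac12\|Y_c\|_F^2+\|Y_o\|_F^2\le1$. Let $h$ be the reciprocal of a large integer. Each such matrix lies in one of the subsets of $T$ given by
$$\|Y_c\|_F^2\le2\tau,\qquad\|Y_o\|_F^2\le1-\tau+h,\qquad\tau\in\{h,2h,\dots,1\}.$$
For each subset, Cauchy–Schwarz gives
$$\varrho+\frac w{\sqrt m}\le\sqrt{1+\tau+h}+\sqrt{\frac{(1-\tau+h)d_k}m}+\frac{\sqrt2k}{\sqrt m}\le\sqrt{(2+2h)\Big(1+\frac{d_k}m\Big)}+\frac{\sqrt2k}{\sqrt m}.$$
Apply Lemma 1 and a union bound, with $h$ and $u$ small in terms of $\epsilon$. ∎

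Theorem 3 follows from Lemmas 6 and 7, applied to the singular spaces of $X_\star$.

**Proof of Theorem 4.** We plant an approximate null vector of rank $k$ and show that the planting cannot be detected. The second step is the second-moment method for spiked Wishart models (Perry et al., 2018).

*Planting.* Fix a small $\omega>0$. Draw independent uniform orthonormal frames $U,V\in\mathbb R^{n\times k}$, and put $J=UV^\top/\sqrt k$. Define
$$\mathcal A^\flat=\mathcal A\circ\mathcal D,\qquad \mathcal DY=Y-(1-\omega)\langle J,Y\rangle J.$$
With probability tending to 1, the following hold with constants independent of $\omega$.

1. $\|\mathcal A^\flat J\|_2\le2\omega$.
2. $\|\mathcal A^\flat Y\|_2\le C\|Y\|_F$ on matrices of rank at most $2k$, by Lemma 1.
3. $\mathcal A^\flat|_T$ has a right inverse of norm at most $C$. Indeed, on $T\cap J^\perp$ it is an $m\times(d_k-1)$ Gaussian matrix, whose least singular value tends to $\sqrt{2k/\mu}-1>0$ (Silverstein, 1985).
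4. For $\mathcal A^\flat$, we have $\eta\beta(U,V)\le2-c$. This follows from Lemma 7, because $\mathcal D$ is a contraction that preserves both $\mathbb R^n\otimes V$ and $U\otimes\mathbb R^n$.

*Removing the planting.* Let $\mathcal L$ be the likelihood ratio of the law of $\mathcal A^\flat$ to that of $\mathcal A$. With $J'$ an independent copy of $J$, Gaussian integration gives
$$\mathbb E\mathcal L^2=\mathbb E\big(1-(1-\omega^2)^2\langle J,J'\rangle^2\big)^{-m/2}.$$
Put $M_1=U^\top U'$, $M_2=V^\top V'$ and $x=(\|M_1\|_F^2+\|M_2\|_F^2)/(2k)$. Then $|\langle J,J'\rangle|\le x\le1$.

The matrices $M_1,M_2$ are independent. Each has density $c_{n,k}\det(I-M_i^\top M_i)^{(n-2k-1)/2}$ on the operator-norm unit ball, where $c_{n,k}=O(n^{k^2/2})$ (Eaton, 1989). By the AM–GM inequality, their joint density is at most $Cn^{k^2}(1-x)^{k(n-2k-1)}$.

The integrand is at most $(1-x^2)^{-m/2}\le(1-x)^{-m/2}$. Since $k>\mu/2$, the region $x\ge n^{-2/3}$ contributes at most
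$$Cn^{k^2}(1-n^{-2/3})^{k(n-2k-1)-m/2}=o(1).$$
On the remaining region, the integrand is $1+o(1)$. Hence $\mathbb E\mathcal L^2\to1$, and the two laws are $o(1)$ apart in total variation. So, with probability tending to 1, $\mathcal A$ itself admits frames $U,V$ with properties 1–4.

*An exact solution.* At $k^{-1/4}(U,V)$, the map $(L,R)\mapsto\mathcal A(LR^\top)$ has norm at most $2\omega$. Its derivative has a bounded right inverse by property 3, and its quadratic part is bounded by property 2.

Take $\omega$ small and $\Gamma\ge\|y\|_2/\omega$. The contraction mapping theorem gives $(L,R)$ within $C\omega$ of that point with $\mathcal A(LR^\top)=y/\Gamma$. The column spaces move by $O(\omega)$, so by property 2 the value of $\beta$ changes by $O(\omega)$. Thus $\eta\beta<2$ still holds.

The pair $\sqrt\Gamma(L,R)$, padded with zero columns, is a zero of $f$ with the stated norms. By Lemma 6 it is attracting for every $\alpha>0$. ∎
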